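# The Cost of Causal Effect Identification in Random Uncertain Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the edges of a causal graph are uncertain, finding the most plausible subgraph in which an effect is identifiable amounts to the NP-complete edge ID problem. Akbari et al. proposed a minimum-cut heuristic for it and observed that it is nearly optimal on random graphs. We determine how far this heuristic can be improved there, for a single outcome and every edge density $\log n/n\le p\le 1/2$. If $np-\log n\gg(\log\log n)^2$, it cannot be improved at all: with high probability its output is exactly optimal. This threshold is sharp. If $1\ll np-\log n\ll(\log\log n)^2$, the heuristic overpays by $(\mu+o(1))\log\log n$, where $\mu$ is the mean edge weight. At $p=\log n/n$, the density of the original simulations, its approximation ratio diverges with probability bounded away from zero. A simple additional step removes the loss up to lower-order terms.

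## 1 Introduction

Whether a causal effect can be computed from observational data is decided by the hedges of the causal graph [4, 5]. In applications, the graph itself is often in doubt. Akbari et al. [1] therefore attach a probability to each edge and look for the most plausible subgraph in which the effect is identifiable. They reduce two versions of this task to the *edge ID problem*, which asks for a cheapest set of edges whose deletion destroys all hedges. An additive loss $s$ in cost corresponds to a factor $e^{s}$ in plausibility.

The theory of this problem has so far concerned the worst case. Edge ID is NP-complete and equivalent to minimum-cost intervention design, from which it inherits logarithmic inapproximability [1, 2]. Elahi et al. [3] gave MaxSAT and integer programming formulations of the latter problem that are much faster in practice. Yet in the simulations of [1], one minimum-cut computation already comes close to the optimum. To our knowledge, no guarantee of this kind has been proved, and the optimal cost on random graphs has not been determined.

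The difficulty is the lower bound. Deleting one edge can start a cascade in which vertices alternately lose their directed and their bidirected connections to the outcome, much as in interdependent networks [9]. Reachability in random acyclic graphs is well understood [6, 7, 8], but here we must control every cascade that an optimizer could choose after seeing the graph. Our contributions are the following.

1. We prove a lower bound on the optimal cost that matches the heuristic exactly when $np-\log n\gg(\log\log n)^2$ (Theorem 3.5).
2. We show that this range cannot be extended, and we find the limit law of the loss in the transition window. At $p=\log n/n$, the heuristic pays order $\log\log n$ with probability bounded away from zero, while the optimum is $O(\log\log\log n)$ (Theorem 3.7).
3. We give a polynomial-time algorithm whose additive loss is $o(\log\log n)$ at all these densities (Theorem 4.2).

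## 2 Preliminaries

An acyclic directed mixed graph (ADMG) has directed and bidirected edges and no directed cycle. We call a vertex set *connected* if the bidirected edges inside it connect it. The query $Q[y]$ is the effect on the outcome $y$ of intervening on all other variables.

**Definition 2.1 (Hedge [1, 4]).** A set $H\supsetneq\{y\}$ is a hedge if it is connected and each of its vertices has a directed path to $y$ inside $H$. The *maximal hedge* is the subgraph induced by $y$ and all hedges.

The query $Q[y]$ is identifiable if and only if there is no hedge [2, 4, 5].

**Definition 2.2 (Edge ID [1]).** In an ADMG $\mathcal G$ with edge weights $w$, an edge set $E$ is *feasible* if $\mathcal G-E$ has no hedge. We write $\mathrm{OPT}$ for the least weight $w(E)$ of a feasible set.

**Definition 2.3 (Cut).** A *confounded path* is an edge $y\leftrightarrow z$ followed by a directed path from $z$ to $y$. A *cut* is an edge set that meets every confounded path. We write $\mathrm{CUT}$ for the least weight of a cut of $\mathcal G$.

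The heuristic HEID-1 (Algorithm 2 of [1]) returns a minimum cut of the maximal hedge. We denote its cost by $\mathrm{HEID}$. Every hedge contains a confounded path, so
$$\mathrm{OPT}\le \mathrm{HEID}\le \mathrm{CUT}.\tag{1}$$

**Example 1.** Take $z\to v\to u\to y$ together with $z\leftrightarrow v$, $z\leftrightarrow u$ and $z\leftrightarrow y$. Give $z\leftrightarrow v$ weight $\varepsilon<1$ and all other edges weight $1$. The whole graph is a hedge, and $\mathrm{HEID}=1$. Deleting $z\leftrightarrow v$ excludes $v$ from all hedges, which excludes $z$, which excludes $u$. Hence $\mathrm{OPT}=\varepsilon$, although the confounded path is untouched.

### 2.1 Problem setup

The vertices are $y=0,1,\dots,n$. For each $i<j$, each of the edges $j\to i$ and $i\leftrightarrow j$ is present with probability $p$, all independently. Throughout, $\log n/n\le p\le1/2$. Vertices other than $y$, and edges not incident to $y$, are *internal*.

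**Assumption 2.1.** All weights are at least a constant $w_0>0$. The edges at $y$ have i.i.d. weights, independent of the graph, drawn from a fixed law with $\mathbb E e^{\delta w}<\infty$ for some $\delta>0$. The internal weights are otherwise arbitrary and may depend on the graph.

**Remark 2.1.** This is our formalization of the simulations in [1], which use density $\log n/n$ as well as dense graphs, and take a topologically last vertex as the outcome. Both weight laws used there satisfy Assumption 2.1, as do unit weights.

Let $\mu=\mathbb Ew$ and $\nu=\mathbb Ew^2$. We use the following notation.

| Symbol | Definition |
|---|---|
| $\lambda$ | $np$ |
| $t$ | $\lambda-\log n\ge0$ |
| $L$ | $\log\lambda$ |
| $\ell$ | $\log(1/p)$ |
| $D$ | $\lambda-\ell=t+L$ |
| $x_v$ | $pv$, the *position* of vertex $v$ |
| $U$ | the *parents*, $\{u:u\to y\}$ |
| $Z$ | the *siblings*, $\{z:z\leftrightarrow y\}$ |

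If $t\le L^3$, then $L\sim\log\log n$. We identify an interval with the set of internal vertices whose positions lie in it. For an interval $I$, let $a(I)$ be the total weight of the edges $u\to y$ with $u\in I$, and let $b(I)$ be that of the edges $z\leftrightarrow y$ with $z\in I$.

We write $E^\circ$ for the set of internal edges in $E$. A parent or sibling *survives* $E$ if its corresponding edge to $y$ is not in $E$. "Whp" means with probability tending to one, and $O_P,o_P$ denote orders in probability. The letter $C$ stands for constants that depend only on Assumption 2.1, and $n$ is always large.

## 3 Lower bounds and optimality of the heuristic

The proofs of the results in this section and the next are in Appendix A.

### 3.1 Threshold cuts

For $u<z$, the expected number of directed paths from $z$ to $u$ is
$$p(1+p)^{z-u-1}\le e^{x_z-x_u-\ell}.\tag{2}$$
A sibling is thus unlikely to reach a parent that is much less than $\ell$ below it. This suggests deleting the edges to $y$ from the parents below a level $x$ and from the siblings above $x+\ell$. Define
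$$\Phi(x)=a([0,x))+b((x+\ell,\lambda]),\qquad \Phi^*=\min_{x\ge0}\Phi(x),\qquad \Delta=\Phi(D)-\Phi^*.$$
The minimum is attained in $[0,D]$.

**Lemma 3.1.**

(a) $\Phi(D)=\mu D+O_P(\sqrt D)$. With $\sigma^2=2(\nu-p\mu^2)$, the ratio $\Delta/(\sigma\sqrt D)$ converges in law to $|\mathcal N(0,1)|$.

(b) Whp $\mathrm{CUT}\le\Phi^*+CL$. If $t\le L^3$, then whp $\mathrm{CUT}\le\Phi^*+C\log L$.

### 3.2 Robustness of hedges

**Definition 3.2 (Core).** An *$S$-core* is a nonempty connected set $H$ of internal vertices in which every vertex has a directed path inside $H$ to a vertex of $S$.

If $S$ consists of surviving parents and an $S$-core of $\mathcal G-E$ contains a surviving sibling, then adding $y$ gives a hedge. The following result is our main tool for ruling out cascades. It concerns the internal random graph on $\{1,\dots,N\}$, where $N\in\{n,2n\}$ and $p,\lambda,L,\ell$ keep their values.

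**Proposition 3.3.** There is an absolute constant $\gamma_0$ with the following property. Let $\gamma\ge\gamma_0$ and $1\le r\le1/p$ be integers, and let $x\ge0$ satisfy $x+\ell+L+100\gamma\le pN$. Fix $r$-element vertex sets $R\subseteq[0,x]$ and $X$. Call a set $E$ of possible internal edges *light* if $|E|\le r\gamma^2/(16L)$ and each vertex of $R\cup X$ meets at most $\gamma$ edges of $E$.

With probability at least $1-5re^{-\gamma}$, for every light $E$ the graph minus $E$ has an $R$-core $H$ such that

(i) some vertex of $X$ has a bidirected neighbor in $H$;

(ii) if all positions in $X$ are at least $x+\ell+100\gamma$, then $H$ meets $X$.

It follows that cheap solutions have a rigid form.

**Proposition 3.4.** Whp every feasible $E$ with $w(E)\le\mathrm{CUT}$ has the following properties.

(a) $|E^\circ|\le CL$.

(b) Either $E$ is a cut of $\mathcal G$, or no parent in $[0,D-CL]$ survives $E$.

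The second alternative in (b) costs at least $\Phi^*+\Delta-O(L)$. It is ruled out once the fluctuation $\Delta$, which has order $\sqrt D$, dominates $L$.

**Theorem 3.5.** If $(np-\log n)/(\log\log n)^2\to\infty$, then whp every optimal solution is a cut, and
$$\mathrm{OPT}=\mathrm{HEID}=\mathrm{CUT}.$$

The case $p=1/2$ shows that HEID-1 solves edge ID exactly on almost all ADMGs compatible with a given order.

### 3.3 The sparse window

At lower densities, cascades can beat cuts. The next bound limits what they can save.

**Proposition 3.6.** If $t\le L^3$, then whp
$$\mathrm{CUT}\ge\Phi^*-CL^{4/5},\qquad \mathrm{OPT}\ge\min\{\Phi^*,a([0,t])\}-CL^{4/5}.$$

**Theorem 3.7.** Suppose $t\le L^3$.

(a) If $t\to\infty$, there are random variables $\xi_n$ converging in law to $|\mathcal N(0,1)|$ such that
$$\mathrm{HEID}-\mathrm{OPT}=\big(\mu L-\xi_n\sqrt{2\nu t}\big)_++o_P(L).$$
If also $t=o(L^2)$, then $\mathrm{OPT}=\mu t+o_P(L)$ and $\mathrm{HEID}=\mu(t+L)+o_P(L)$.

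(b) If $t$ is bounded, in particular if $p=\log n/n$, then whp $\mathrm{OPT}\le C\log L$. On the other hand, for every $\varepsilon>0$,
$$\liminf_{n\to\infty} \mathbb P\big(\mathrm{HEID}\ge(\mu-\varepsilon)L\big)>0.$$

**Corollary 3.8.** At every density considered, $\mathrm{HEID}-\mathrm{OPT}\le(\mu+o_P(1))\log\log n$, and the constant $\mu$ is best possible.

In terms of plausibility, no algorithm gains more than a factor $(\log n)^{\mu+o(1)}$ over HEID-1. This factor is available when $1\ll t\ll(\log\log n)^2$.

## 4 Algorithmic approach

The solutions that HEID-1 misses are easy to search for. The following algorithm uses the vertex order, one minimum cut and at most $n+1$ identifiability tests.

**Algorithm 1 (Cut or sweep).**

1. Let $E_1$ be the output of HEID-1.
2. Delete the edges $u\to y$ in increasing order of $u$ until no hedge remains. Let $E_2$ be the deleted set.
3. Return the cheaper of $E_1$ and $E_2$.

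**Lemma 4.1.** If $t\le L^3$, then whp the edges $u\to y$ with $x_u\le t+4\log L$ form a feasible set.

After this deletion, a small fraction of the ancestors of $y$ have no bidirected neighbor among the ancestors. Confounded paths are long enough that each contains such a vertex, so none lies in a hedge. This is the mechanism of Example 1.

**Theorem 4.2.** For all $\log n/n\le p\le1/2$, whp Algorithm 1 returns a feasible set of weight at most $\mathrm{OPT}+C(\log\log n)^{4/5}$.

## 5 Concluding remarks

On random graphs, the minimum-cut heuristic of [1] is exact outside a window of width about $(\log\log n)^2/n$ above the density $\log n/n$. Inside this window it can be improved, and we have determined by how much.

The results are asymptotic. For the graphs simulated in [1], $\log\log n<2$, so they do not conflict with the small gaps reported there. We have treated one outcome and equal densities for the two edge types. The lower bounds on $\mathrm{HEID}$ concern HEID-1 only, and we have not analyzed the second heuristic of [1].

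## Appendix A: Formal proofs

Section A.1 proves the upper bounds. Sections A.2 and A.3 construct cores and show that they withstand deletions. Sections A.4 and A.5 derive the lower bounds and the theorems.

### A.1 Upper bounds

**Lemma A.1.** Whp the following hold.

(i) For every $s\ge L$, every interval $I$ of length at most $s$ has $a(I)+b(I)\le Cs$.

(ii) If $t\le L^3$, the same holds for every $s\ge\log L$, provided we count only parents in $[0,D]$ and siblings in $[\ell-L,\lambda]$.

*Proof.* An interval of length $s\ge1$ contains at most $2s/p$ vertices, so $\mathbb Ee^{\delta a(I)}\le\exp(2s\,\mathbb Ee^{\delta w})$. Hence $\mathbb P(a(I)>Cs)\le e^{-4s}$, and likewise for $b$. For (i), take a union bound over a cover by at most $\lambda$ intervals of length $L$. For (ii), use $O(L^3)$ intervals of length $\log L$. ∎

Since weights are at least $w_0$, these bounds also apply to the numbers of parents and siblings. In particular $|U|,|Z|\le C\lambda$. Each edge at $y$ weighs at most $CL$, and each edge counted in (ii) weighs at most $C\log L$.

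*Proof of Lemma 3.1.* (a) The first claim follows from Chebyshev's inequality. For the second, write
$$\Delta=\max_{0\le x\le D}\big(a([x,D))-b((x+\ell,\lambda])\big).$$
The two intervals have equal lengths, so their vertex counts differ by at most one. Pair their vertices from the top down. The largest weight involved is $O_P(\log D)$. Up to an error of this order, $\Delta$ is the maximum of a random walk with $\lfloor D/p\rfloor$ centered i.i.d. steps, each with variance $p\sigma^2$ and third absolute moment $O(p)$. Since $\sigma^2\ge\nu$ and $D\to\infty$, Lyapunov's condition holds. The invariance principle and the reflection principle give the limit.

(b) Condition on the weighted edges at $y$, assume Lemma A.1, and let $x\in[0,D]$ minimize $\Phi$. Delete the edges to $y$ from the parents in $[0,x)$.

If $\ell<2L$, also delete the edges to $y$ from the siblings in $[x,\lambda]$. This is a cut of weight at most $\Phi^*+CL$.

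Now suppose $\ell\ge2L$, which includes the case $t\le L^3$. Put $g=3\log L$ and delete the edges to $y$ from the siblings above $x+\ell-g$. The weight is as claimed by Lemma A.1. We may assume $U\cap Z=\emptyset$, since this fails with probability at most $np^2\le1/\lambda$. By (2), the expected number of remaining confounded paths is at most
$$e^{-g}\Big(\sum_u e^{-(x_u-x)}\Big)\Big(\sum_z e^{-(x+\ell-g-x_z)}\Big)\le e^{-g}(CL)^2=o(1),$$
where the sums run over surviving parents and siblings. ∎

*Proof of Lemma 4.1.* Put $g=4\log L$. Let $A$ be the set of ancestors of $y$ after the deletion, including $y$. Counting paths gives $\mathbb P(v\in A)\le pe^{x_v-t-g}$ for internal $v$. The expected size of $A\cap[0,t+g+\ell]$ is therefore at most $2/p$, and whp its size is at most $g/(4p)$. At most $(L-g)/p+1$ vertices lie above this interval. So whp
$$p|A|\le L-3\log L+1.$$

Condition on directed edges for which this holds. Each internal vertex then has no bidirected neighbor in $A$ with probability at least $(1-p)^{|A|}\ge\eta:=L^2/\lambda$.

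A hedge lies in $A$ and contains a confounded path, all of whose vertices have a bidirected neighbor in $A$. Fix a directed path to $y$ with $j$ internal vertices. Its first vertex is a sibling with probability $p$. In addition, either two of its internal vertices are joined by a bidirected edge, or each of the other $j-1$ has a bidirected neighbor in $A$ outside these $j$ vertices. So the path qualifies with probability at most $p\big(j^2p+(1-\eta)^{j-1}\big)$.

At most $(\log n)/p$ vertices lie above $t+g$, so the expected number of such directed paths is at most $(\log n)^j/j!$. Summing over $j$, a hedge exists with probability at most
$$o(1)+2p^2n\log^2n+2\lambda e^{-\eta\log n}.$$
This tends to zero because $p\sim\log n/n$ and $\eta\log n\ge L^2/2$. ∎

### A.2 Existence of cores

A core is self-supporting, so it cannot simply be grown one vertex at a time. We remove the circularity with a coupling in the spirit of Sellke's construction for epidemics [10]. A *$q$-random subset* contains each element independently with probability $q$.

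**Lemma A.2.** Let $\Lambda,K$ be finite sets and let $N_v$, $v\in\Lambda$, be independent $q$-random subsets of $K$. Let $\Psi:2^\Lambda\to2^K$ be monotone, and put $\varphi(J)=1-(1-q)^{|\Psi(J)|}$. Suppose $\varphi(J)\ge\theta$ whenever $\Psi(J)\ne\emptyset$. Let $J^*$ be the limit of
$$J_0=\Lambda,\qquad J_{i+1}=\{v\in J_i:N_v\cap\Psi(J_i)\ne\emptyset\}.$$
Then $J^*$ can be coupled with a $\theta$-random subset $\tilde J$ of $\Lambda$ so that $\Psi(\tilde J)\ne\emptyset$ implies $\tilde J\subseteq J^*$.

*Proof.* Take independent uniform variables $\zeta_v\in(0,1)$. Define a second process by $J'_0=\Lambda$ and $J'_{i+1}=\{v\in J'_i:\zeta_v\le\varphi(J'_i)\}$.

Fix a decreasing sequence $(B_i)$ with $B_0=\Lambda$. In either process, the probability of following it is a product over $v$. A vertex in $B_i\setminus B_{i+1}$ contributes $\varphi(B_{i-1})-\varphi(B_i)$, where $\varphi(B_{-1}):=1$. A vertex in the limit $B_\infty$ contributes $\varphi(B_\infty)$. The two processes thus have the same law.

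Put $\tilde J=\{v:\zeta_v\le\theta\}$. If $\Psi(\tilde J)\neq\emptyset$ and $\tilde J\subseteq J_i'$, then $\varphi(J_i')\ge\theta$, so $\tilde J\subseteq J'_{i+1}$. Induction finishes the proof. ∎

**Lemma A.3.** Consider the internal random graph with edge probability $q\in[p/2,p]$, and let $\gamma$ exceed a large absolute constant. Let $S,T,K$ be vertex sets, each lying entirely below the next, with
$$|S|=k\ge1,\qquad q|T|\ge(\ell-\log k)_++3\gamma,\qquad q|K|\ge L+4\gamma.$$

(a) Except with probability $2e^{-\gamma k/2}+e^{-\gamma^2/(4q)}$, there is an $S$-core $H\subseteq S\cup T\cup K$ with $|K\setminus H|\le\gamma/(2q)$.

(b) Let $f\ge0$ be a function on the vertices that is determined by the directed edges. Except with an additional probability $e^{-\gamma}+|K|e^{-\gamma^2/(4q)}$, we can choose $H$ so that the vertices with no bidirected neighbor in $H$ have total $f$-value at most $e^{-L-\gamma}\sum_vf(v)$.

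*Proof.* **Decoupling.** Let $\Lambda$ be the set of vertices outside $K$. For $J\subseteq\Lambda$, let $A(J)$ be the set of vertices with a directed path to $S$ that lies entirely in $J\cap(S\cup T)$. Call $K'\subseteq K$ *admissible* for $J$ if

- $K'$ is connected,
- $|K\setminus K'|\le\gamma/(2q)$, and
- every vertex of $K'$ has a child in $K'\cup A(J)$.

Let $\Psi(J)$ be the union of the admissible sets. The map $\Psi$ is monotone. Any two admissible sets intersect, so $\Psi(J)$ is empty or admissible.

Condition on all directed edges and on the bidirected edges inside $K$. Apply Lemma A.2 with $N_v$ the bidirected neighborhood of $v$ in $K$ and $\theta=1-e^{-L-3\gamma}$. The set $\tilde J$ is independent of the conditioned edges. If $\Psi(\tilde J)\ne\emptyset$, then $\Psi(J^*)\supseteq\Psi(\tilde J)$, and every vertex of $J^*\supseteq\tilde J$ has a bidirected neighbor in $\Psi(J^*)$. Then $H=A(J^*)\cup\Psi(J^*)$ is the required core. It remains to bound $\mathbb P(\Psi(\tilde J)=\emptyset)$, with the conditioning removed.

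**Growth in $T$.** Put $h=\lceil\gamma/q\rceil$ and $k'=\lceil k/2\rceil$. We show that $|A(\tilde J)|\ge h$ except with probability $2e^{-\gamma k/2}$.

First, $|S\cap\tilde J|\ge k'$ except with probability $2^ke^{-3\gamma k/2}\le e^{-\gamma k/2}$. If $k'\ge h$, we are done. Otherwise, start with $k'$ of these vertices and scan $T$ upward. Add a vertex if it lies in $\tilde J$ and has a child in the current set. At size $j<h$, a scanned vertex is rejected with probability at most
$$1-\theta+\theta e^{-qj}=e^{-qj}\big(1+(1-\theta)(e^{qj}-1)\big)\le e^{-qj(1-1/\lambda)},$$
where we used $e^{qj}-1\le qje^\gamma$. The number of scans needed to reach size $h$ is therefore stochastically at most
$$h+\frac{1+2/\lambda}{q}\sum_{j=k'}^h\frac{\eta_j}{j},$$
with independent standard exponential variables $\eta_j$.

By Rényi's representation [13], the sum is distributed as the $k'$-th largest of $h$ independent standard exponentials. It exceeds $\tau=\log(eh/k')+\gamma$ with probability at most $\binom h{k'}e^{-k'\tau}\le e^{-\gamma k/2}$. Finally, $\tau\le\ell-\log k+\log(6e\gamma)+\gamma$ and $\ell\le\lambda$, so
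$$qh+(1+2/\lambda)\tau\le(\ell-\log k)_++3\gamma\le q|T|.$$

**Pruning in $K$.** Condition on $A=A(\tilde J)$ with $|A|\ge h$. This reveals no edge inside $K$ and no directed edge out of $K$. Starting from $K$, repeatedly perform one of two steps:

- remove a vertex that has no child in $A$ or in the remaining set;
- if the remaining set is disconnected, remove a smallest component.

If this ends before $j_0=\gamma/(3q)$ vertices are removed, the result is admissible. Otherwise, stop as soon as the removed set $B$ has size at least $j_0$. The last step removes at most half of the remaining vertices, so $|K\setminus B|\ge|K|/3$. Every $v\in B$ has no child in $A\cup(K\setminus B)$, or has no bidirected neighbor in $K\setminus B$.

For a fixed $B$, these events are independent over $v\in B$. If $\rho$ vertices of $K\setminus B$ lie below $v$, the event for $v$ has probability at most
$$\beta_\rho=e^{-\gamma-q\rho}+e^{-q|K|/3}.$$
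Since $q|K|\ge4\gamma$, we have $\beta_\rho\le2e^{-\gamma}$ and $\sum_{\rho<|K|}\beta_\rho\le3e^{-\gamma}/q$.

The multiset of the values $\rho$ determines $B$. Put $\kappa=e^\gamma/4$ and sum over all multisets of size at least $j_0$. The failure probability is at most
$$\kappa^{-j_0}\prod_{\rho<|K|}(1-\kappa\beta_\rho)^{-1}\le\kappa^{-j_0}e^{3/(2q)}\le e^{-\gamma^2/(4q)}.$$
This proves (a).

**Attachment.** For $v\in K$, let $\Psi_v$ be the union of the sets that are admissible for $\tilde J$ and avoid $v$. The pruning argument applies to $K\setminus\{v\}$, and $j_0+1\le\gamma/(2q)$. So all $\Psi_v$ are nonempty, except with an additional probability $|K|e^{-\gamma^2/(4q)}$.

Call $v$ *bad* if $v\in\Lambda\setminus\tilde J$, or if $v\in K$, $\Psi_v\ne\emptyset$ and $v$ has no bidirected neighbor in $\Psi_v$. The set $\Psi_v$ does not depend on the bidirected edges between $v$ and $K$. Given the directed edges, each vertex is therefore bad with probability at most $e^{-L-3\gamma}$. On the events above, every vertex that is not bad has a bidirected neighbor in $H$. Markov's inequality gives (b). ∎

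### A.3 Robustness of cores

We use the sprinkling inequality of [11]. If $\mathcal A$ is an increasing graph property and $q=p(1-1/\lambda)$, then
$$\mathbb P_p\big(\exists E:\ |E|\le m,\ \mathcal G-E\notin\mathcal A\big)\le\lambda^m\,\mathbb P_q(\mathcal G\notin\mathcal A).\tag{3}$$
To see this, delete each edge independently with probability $1/\lambda$. The result has density $q$, and a given set $E$ is entirely deleted with probability at least $\lambda^{-m}$.

*Proof of Proposition 3.3.* Put
$$W_1=(x,x+40\gamma],\qquad W_2=(x+\ell+60\gamma,\ x+\ell+100\gamma].$$
Greedily choose the following vertices, all distinct and outside $R\cup X$:

- for each vertex of $R$, $2\gamma$ of its in-neighbors in $W_1$, called *seeds*;
- for each vertex of $R\cup X$, $2\gamma$ of its bidirected neighbors in $W_2$;
- in case (ii), for each vertex of $X$, $2\gamma$ of its children in $W_2$.

Call the chosen vertices of $W_2$ *targets*. There are at most $4r$ steps. In each, at least $30\gamma/p$ vertices are available, because $r\le1/p$. By Chernoff's bound, all steps succeed except with probability $4re^{-\gamma}$. Only edges at $R\cup X$ have been exposed.

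Let $T$ and $K$ be the intervals
$$(x+40\gamma,\ x+\ell+50\gamma]\quad\text{and}\quad(x+\ell+50\gamma,\ x+\ell+L+100\gamma],$$
with $R\cup X$ and the targets removed. They satisfy the size conditions of Lemma A.3 for $q=p(1-1/\lambda)$. Call a core *large* if it avoids $R\cup X$ and misses at most $\gamma/p$ vertices of $K$. Any two large cores intersect. A large core has at least $8\gamma/p$ vertices of $K$ below $W_2$.

Put $k=\gamma\lceil r/2\rceil\le\gamma/p$. Fix a set $S$ of $k$ seeds and a set $S'$ of $k$ targets. Let $\mathcal A(S,S')$ be the increasing property that some large $S$-core meets $S'$.

At density $q$, first apply Lemma A.3(a) inside $S\cup T\cup K$. Each target then has both a child and a bidirected neighbor in the core, except with probability $2e^{-4\gamma}$, independently of the other targets. Such a target can be added to the core. Thus $\mathcal A(S,S')$ fails at density $q$ with probability at most $4e^{-\gamma k/4}$.

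A light set has at most $\gamma k/(8L)$ edges, and there are at most $2^{8r\gamma}\le2^{16k}$ pairs $(S,S')$. By (3), except with probability
$$4\cdot2^{16k}e^{-\gamma k/8}\le e^{-\gamma},$$
all the properties $\mathcal A(S,S')$ hold after deleting any light set. Assume this, fix a light $E$, and work in the graph minus $E$.

Let $R'\subseteq R$ have at least $\lceil r/2\rceil$ elements. At least $k$ seeds keep their chosen edge to $R'$. Let $H(R')$ be the union of all large cores for this set of seeds. It is a core, and it misses fewer than $k$ targets.

Consider a vertex of $R\cup X$ that has no bidirected neighbor in $H(R')$ or, in case (ii), a vertex of $X$ that has no child there. At least $\gamma$ of its own targets are missed. Hence fewer than $\lceil r/2\rceil$ vertices fail in one of these ways.

Let $\Gamma(R')$ be the set of vertices of $R$ with a bidirected neighbor in $H(R')$. The map $\Gamma$ is monotone, and $|\Gamma(R')|\ge r-\lceil r/2\rceil+1\ge\lceil r/2\rceil$. Iterating from $R$ reaches a fixed point $R^*$, and $H=H(R^*)\cup R^*$ is an $R$-core. Some vertex of $X$ does not fail for $R^*$, which proves (i). In case (ii), add this vertex to $H$. ∎

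### A.4 Exact optimality

Given $E$ and $\gamma$, call a vertex *spoiled* if it meets more than $\gamma$ edges of $E^\circ$. At most $2|E^\circ|/\gamma$ vertices are spoiled.

*Proof of Proposition 3.4.* Condition on the weighted edges at $y$ and assume Lemma A.1. Apply Proposition 3.3 with $N=n$, $R=\{u\}$, $X=\{z\}$ and $x=x_u$, for all $u\in U$, $z\in Z$ and integers $\gamma\ge3L$ such that $x_z\ge x_u+\ell+101\gamma$. The total failure probability is $O(\lambda^2e^{-3L})=o(1)$. So whp the following holds.

> $(*)$ Let $E$ be feasible, let $\gamma\ge3L$ be an integer, and suppose $|E^\circ|\le\gamma^2/(16L)$. Then $x_z<x_u+\ell+101\gamma$ for every unspoiled surviving parent $u$ and every unspoiled surviving sibling $z$.

(a) Put $m=\max\{|E^\circ|,L\}$ and $\gamma=\lceil4\sqrt{mL}\rceil$. The edges between $y$ and the spoiled vertices weigh at most $CL\cdot m/\gamma\le C\sqrt{mL}$ in total.

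Let $x$ be the position of the lowest unspoiled surviving parent, or $\lambda+1$ if there is none. By $(*)$, the set $E$ contains all edges counted in $\Phi(x)$, except those at spoiled vertices and those at siblings in an interval of length $101\gamma$. With Lemmas A.1 and 3.1(b), we obtain
$$\Phi^*-C\sqrt{mL}+w_0|E^\circ|\le w(E)\le\Phi^*+CL.$$
Hence $m\le C_1L$ for a constant $C_1\ge1$.

(b) Fix $\gamma=\lceil4C_1L\rceil$. By (a), no vertex is spoiled and $(*)$ applies.

Call a vertex *critical* if it lies on a directed path, possibly of length zero, from some $z\in Z$ to some $u\in U$ with $x_z-x_u\le\ell+101\gamma$. For one pair $u<z$, put $M=z-u-1$. The expected number of intermediate vertices, summed over all paths from $z$ to $u$, is
$$\sum_j j\binom Mjp^{j+1}\le\lambda e^{101\gamma}.$$
The expected number of critical vertices is thus at most $\lambda^{C_2}$ for a constant $C_2\ge4C_1$.

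Put $\gamma'=\lceil(C_2+2)L\rceil$. For a parent $u$ with $x_u\le D-101\gamma'$ and any internal vertex $v$, let $\mathcal B(u,v)$ be the event that conclusion (i) of Proposition 3.3 fails for some light set, with $N=n$, $R=\{u\}$, $X=\{v\}$, $x=x_u$ and parameter $\gamma'$.

The event $\mathcal B(u,v)$ is decreasing and has probability at most $5e^{-\gamma'}$. The event that $v$ is critical is increasing. By Harris's inequality [12], the probability of both is at most the product of their probabilities. Summing over $u$ and $v$ gives $O(\lambda^{1+C_2}e^{-\gamma'})=o(1)$. So whp $\mathcal B(u,v)$ occurs for no such $u$ and no critical $v$.

Suppose now that the lowest parent $u$ surviving $E$ has $x_u\le D-101\gamma'$, and that a confounded path avoids $E$. By $(*)$ and the choice of $u$, all internal vertices of this path are critical. Since $E^\circ$ is light, each of them has a bidirected neighbor in some $\{u\}$-core of $\mathcal G-E$. All these cores contain $u$. Their union with the path and $y$ is therefore a hedge, which contradicts feasibility. ∎

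*Proof of Theorem 3.5.* The hypothesis implies $D/L^2\to\infty$. Let $E$ be optimal. Under the second alternative of Proposition 3.4(b), Lemmas A.1 and 3.1(b) give
$$\Phi(D)-CL\le w(E)\le\Phi^*+CL.$$
Then $\Delta=O(L)$, which has probability $o(1)$ by Lemma 3.1(a). So whp every optimal solution is a cut, and equality holds throughout (1). ∎

### A.5 The sparse window

*Proof of Proposition 3.6.* Condition on the weighted edges at $y$ and assume Lemma A.1. Put $r=\lceil L^{3/5}\rceil$ and $\gamma=\lceil L^{4/5}\rceil$. Extend the internal random graph to $\{1,\dots,2n\}$.

Consider all pairs of $r$-element sets $R\subseteq U\cap[0,D]$ and $X\subseteq Z\cap[x+\ell+100\gamma,\lambda]$, where $x$ is the largest position in $R$. Apply Proposition 3.3 to each pair with $N=2n$. If $x\le t-100\gamma$, apply it also with $N=n$. There are at most $(CL^3)^{2r}=e^{o(\gamma)}$ pairs, so whp all the conclusions hold.

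Let $E$ be an optimal solution or a minimum cut of $\mathcal G$. By Proposition 3.4(a), $|E^\circ|\le CL\le r\gamma^2/(16L)$, and at most $CL^{1/5}$ vertices are spoiled. Let $R$ consist of the $r$ lowest unspoiled surviving parents in $[0,D]$, and let $x$ be their largest position. If there are fewer than $r$ such parents, put $x=D$.

*Case 1: fewer than $r$ unspoiled surviving siblings lie in $[x+\ell+100\gamma,\lambda]$.* This includes the case $x=D$. Lemma A.1(ii) gives
$$w(E)\ge\Phi(x)-C(r+L^{1/5})\log L-C\gamma\ge\Phi^*-CL^{4/5}.$$

*Case 2: there is a set $X$ of $r$ such siblings.* The extended graph minus $E^\circ$ has an $R$-core that meets $X$, and hence a directed path from $X$ to $R$. Directed edges point downward, so this path lies in $\mathcal G$. Thus $E$ is not a cut.

If $x\le t-100\gamma$, the application with $N=n$ gives a hedge in $\mathcal G-E$, which is impossible. So $x>t-100\gamma$, and
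$$w(E)\ge a([0,x))-C(r+L^{1/5})\log L\ge a([0,t])-CL^{4/5}.$$

A minimum cut must fall in Case 1, so both claims follow. ∎

For $t\le L^3$, Proposition 3.6 and Lemmas 3.1(b), 4.1 and A.1 show that whp
$$\mathrm{CUT}=\Phi^*+O(L^{4/5}),\qquad\mathrm{OPT}=\min\{\Phi^*,a([0,t])\}+O(L^{4/5}).\tag{4}$$
Also $\Phi(D)-a([0,t])=a((t,D))=\mu L+O_P(\sqrt L)$. Consequently,
$$\mathrm{CUT}-\mathrm{OPT}=(\mu L-\Delta)_++o_P(L).\tag{5}$$

*Proof of Theorem 3.7.* It remains to compare $\mathrm{HEID}$ with $\mathrm{CUT}$, since the heuristic works inside the maximal hedge. To bound $\mathrm{HEID}$ from below, we may lower all internal weights to $w_0$.

By the max-flow min-cut theorem and (4), there is a flow along confounded paths that respects these weights and whp has value $F=\Phi^*+O(L^{4/5})$. Choose it as a function of the directed edges and the weighted edges at $y$. Let $f(v)$ be the flow through the internal vertex $v$.

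The expected number of internal directed paths with $\lceil4\lambda\rceil$ vertices is at most $n(e/4)^{4\lambda}=o(1)$. So whp $\sum_vf(v)\le4\lambda F$.

Condition on the weighted edges at $y$. Suppose that the conclusion of Lemma A.3(b) holds with $q=p$ for some $S\subseteq U$, and let $H$ be the core. If all internal vertices of a confounded path have a bidirected neighbor in $H$, then the path forms a hedge together with $H$ and $y$. Such a path lies in the maximal hedge. The other paths carry flow at most $e^{-L-\gamma}\cdot4\lambda F$. Hence
$$\mathrm{HEID}\ge(1-4e^{-\gamma})F.\tag{6}$$

(a) Take $\gamma=t/10$. Whp there is a parent in $[0,\gamma]$, and we let $S$ consist of one such parent. Take $T=(\gamma,\ell+5\gamma]$ and $K=(\ell+5\gamma,\lambda]$. Lemma A.3 applies, and its failure probability tends to zero.

Since $F=O_P(t+L)$ and $t\to\infty$, the loss in (6) is $o_P(L)$. With (1) and (4), this gives $\mathrm{HEID}=\mathrm{CUT}+o_P(L)$ for the original weights. Put $\xi_n=\Delta/\sqrt{2\nu D}$. The first claim follows from (5) and Lemma 3.1(a), because $p\to0$ and $0\le\sqrt D-\sqrt t\le\sqrt L$. The remaining claims follow from $\Phi^*=\mu D+O_P(\sqrt D)$.

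(b) The bound on $\mathrm{OPT}$ follows from Lemmas 4.1 and A.1(ii).

Fix a large constant $\gamma$ with $4\mu e^{-\gamma}<\varepsilon$, and put $k=\lceil e^{9\gamma}\rceil$. The number of parents in $[0,1]$ converges in law to a Poisson variable with mean one. So with probability bounded away from zero, there is a set $S$ of $k$ such parents.

Take $T=(1,\ell-5\gamma]$ and $K=(\ell-5\gamma,\lambda]$. The conditions of Lemma A.3 hold, and its conclusion has conditional probability at least $1/2$. Since $F=\mu L+o_P(L)$, the claim follows from (6). ∎

*Proof of Corollary 3.8 and Theorem 4.2.* By passing to subsequences, we may assume that $t>L^3$ for all $n$, or that $t\le L^3$ for all $n$. In the first case, both bounds follow from Theorem 3.5.

In the second case, (1) and (5) give the bound in Corollary 3.8, and Theorem 3.7(a) shows that it is attained. By Lemmas 3.1(b), 4.1 and A.1, whp Algorithm 1 pays at most $\min\{\Phi^*,a([0,t])\}+C\log L$. Comparing this with Proposition 3.6 proves Theorem 4.2. ∎
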